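\documentclass[twocolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,tikz}

\newtheorem{problem}{Problem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\toro}{\texttt{TORO}}
\newcommand{\rno}{\texttt{TORO-NO}}
\newcommand{\uno}{\texttt{TORO-UNO}}

\begin{document}

\title{One Layout, Two Disc Sizes: Short Hardness Proofs for
Optimal Tabletop Rearrangement with Overhand Grasps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives short proofs that optimal tabletop rearrangement
with overhand grasps and external buffers is NP-hard, a result of
Han, Stiffler, Krontiris, Bekris, and Yu. For labeled objects, their
two constructions are replaced by one. Any digraph with in-degrees
and out-degrees at most two can be laid out as start and goal points
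so that its arcs are exactly the closest pairs. With small discs on
these points, minimizing end-effector travel decides whether the
digraph is Hamiltonian. With large discs, minimizing the number of
grasps finds a minimum feedback vertex set. Neither reduction uses
auxiliary objects or a geometric hardness theorem. The unlabeled,
non-overlapping case follows from Hamiltonicity of grid graphs by a
chessboard coloring.
\end{abstract}

\section{Introduction}

A robot that packs or sorts items on a table can often lift each one
clear of the others. Finding some plan is then easy, and the question
is how to find a cheap one. Han et al.~\cite{Han} formalized this
task as tabletop object rearrangement with overhand grasps (\toro).

The task has two regimes. If no goal pose overlaps a start pose, every
object is moved once and only the travel of the end-effector can be
improved. If poses overlap, some objects may have to be set aside,
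and the number of grasps matters most. The three theorems
of~\cite{Han} state that optimal planning is NP-hard in the first
regime, for labeled and for unlabeled objects, and in the second
regime for labeled objects.

This paper reproves all three theorems, for congruent discs, and
keeps their numbering. The main observation is that the start and the
goal of a labeled object can be positioned independently. Split each
vertex of a digraph into a start, which keeps the incoming arcs, and
a goal, which keeps the outgoing arcs. If all in-degrees and
out-degrees are at most two, the digraph falls apart into paths and
cycles. These are easy to draw, however far from planar the digraph
was. The original arguments simplify as follows.

\emph{(i) Labeled, no overlap.} The proof in~\cite{Han} rests on the
hardness of Euclidean TSP~\cite{Pap}. It takes distances to be
integers, splits each city into two points $\varepsilon$ apart, and
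bounds the error. Here there is no perturbation, and the Euclidean
TSP theorem is not needed. The starting problem is purely
combinatorial, and the Appendix derives its hardness from
satisfiability in a few paragraphs.

\emph{(ii) Labeled, with overlap.} The proof in~\cite{Han} uses a
second construction. It adds an object on every arc, argues that each
neighborhood can be realized on the table, and then exchanges the
added objects out of an optimal solution. Here the points from (i)
are reused with larger discs. The dependency graph is the input
digraph itself, so nothing is added or exchanged.

\emph{(iii) Unlabeled, no overlap.} The proof in~\cite{Han}
repeatedly reroutes an unlabeled tour into a labeled one while
tracking the error. Here a single inequality suffices.

Section~\ref{sec:prior} discusses earlier work, and
Section~\ref{sec:problem} fixes the model. Section~\ref{sec:no} gives
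the layout and treats instances without overlap.
Section~\ref{sec:overlap} treats overlap, and
Section~\ref{sec:conclusion} concludes.

\section{Contribution Relative to Prior Work}\label{sec:prior}

\emph{Dependency graphs} record which objects block which
goals~\cite{Berg}. Bereg and Dumitrescu~\cite{BD} used their acyclic
induced subgraphs to bound the number of lifts needed to rearrange
discs. The exact relation between extra grasps and feedback vertex
sets is from~\cite[Lemma~V.1]{Han}. It is proved again within
Theorem~\ref{t:overlap}. Geft~\cite{Geft} uses a similar ordering
argument for stack rearrangement.

\emph{Geometric realizations} of dependency graphs also appear in
work on running buffers, a different objective. The closest precedent
for the present layout is an example of Gao, Feng, and
Yu~\cite[Fig.~9]{GFY}, in which a ring of start and goal discs
realizes one particular family of digraphs with out-degree two. That
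paper also places unlabeled starts and goals in a chessboard pattern.
Both examples serve to bound buffer space from below.
Gao~\cite[Theorem~2.4.2]{Gao} realizes bidirected planar graphs using
objects shaped to fit the graph.

\emph{Routing problems} supply the remaining tools. Labeled
rearrangement without overlap is a Euclidean stacker crane problem,
whose analogue on trees is NP-hard~\cite{FG}. Decomposing a digraph of
in-degree and out-degree two into alternating cycles is standard
(see, e.g., \cite{Ram}). So is the use of grid graphs to prove
Euclidean tour problems hard~\cite{IPS}, of which
Theorem~\ref{t:uno} is a direct application. The contribution of this
paper is to draw the alternating decomposition explicitly and to
obtain both labeled theorems from that one drawing.

\section{Problem Statement}\label{sec:problem}

\subsection{Tabletop Object Rearrangement with Overhand Grasps}

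The model is that of~\cite{Han}. An arrangement of $n$ objects on a
table is \emph{feasible} if no two collide. In one \emph{action}, the
end-effector travels empty to an object, grasps it, carries it above
the other objects, and releases it at a collision-free pose. That
pose may be a \emph{buffer} outside the table. The end-effector
begins and ends at given rest positions $s_M$ and $g_M$.

\begin{problem}[\toro]
Given feasible start and goal arrangements, find a plan, i.e., a
sequence of actions that turns the first into the second.
\end{problem}

Objects are labeled unless stated otherwise, so object $v$ must go
from its start $s_v$ to its own goal $g_v$. The subcase in which no
start overlaps a goal is \rno. Its unlabeled version, in which any
object may fill any goal, is \uno.

All instances built below consist of congruent discs, and poses are
identified with centers. The table is an obstacle-free rectangle
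containing all the poses, with $n$ disjoint buffers in a row beside
it. The two rest positions coincide and are raised above the objects.

\subsection{Optimization Criteria}

A plan with $N$ actions and total horizontal Euclidean travel $L$
costs
\begin{equation}\label{e:cost}
N(c_g+c_r)+c_mL,
\end{equation}
where $c_g$, $c_r$, and $c_m$ are the costs of a grasp, a release,
and a unit of travel. As in~\cite{Han}, the first term dominates: a
\emph{cost-optimal} plan minimizes $N$, and then $L$.
Remark~\ref{r:weights} covers arbitrary fixed positive weights.

\subsection{Source Problems}

Digraphs have no loops or repeated arcs. Call a digraph \emph{thin}
if every in-degree and every out-degree is at most two. A
\emph{feedback vertex set} (FVS) of a digraph $D$ is a set of
vertices that meets every directed cycle, and $\tau(D)$ is the least
size of one. The following classical problems are NP-complete.
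\begin{itemize}
\item[(H)] Does a given thin digraph have a directed Hamiltonian
cycle~\cite{Ple}?
\item[(F)] Given a thin digraph $D$ and an integer $k$, is
$\tau(D)\le k$~\cite[GT7]{GJ}?
\item[(G)] Given a finite set $P\subset\mathbb Z^2$, does the grid
graph on $P$, which joins points at distance $1$, have a Hamiltonian
cycle~\cite{IPS}?
\end{itemize}
Problem (F) is also used in~\cite{Han}. Problem (G) takes the place of
Euclidean TSP and is needed only for unlabeled objects.

\section{TORO with No Overlaps (\rno)}\label{sec:no}

Without overlap, every object has to move, and the objects can be
carried directly to the goals in any order. A cost-optimal plan is
therefore a shortest one among those that move each object exactly
once. The following lemma contains all the geometry needed for
labeled objects, here and in Section~\ref{sec:overlap}.

\begin{lemma}\label{l:layout}
Given a thin digraph on $n$ vertices, one can compute in polynomial
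time $2n$ points $s_v,g_v\in\mathbb Z^2$, two for each vertex $v$,
such that $\|g_u-s_v\|=5$ for every arc $uv$, and all other pairs of
these points are at distance at least $6$.
\end{lemma}

\begin{IEEEproof}
Form a graph on the symbols $s_v,g_v$, with an edge $g_us_v$ for each
arc $uv$. It is bipartite and has maximum degree at most two, so its
components are paths (possibly single vertices) and even cycles.

Place a path at $(0,0),(5,0),(10,0),\dots$ Place a cycle of length
$2k+2$, where $k\ge1$, at
\begin{gather*}
(2,0),\ (5,4),(10,4),\dots,(5k,4),\\
(5k+3,0),\ (5k,-4),\dots,(10,-4),(5,-4),
\end{gather*}
as in Fig.~\ref{f:layout}. Consecutive points differ by $(\pm5,0)$ or
$(\pm3,\pm4)$, so they are at distance $5$. Along the upper half of
the cycle, and along the lower half, $x$ is monotone and changes by
at least $3$ per step. Hence two nonconsecutive points either differ
by at least $6$ in $x$, or lie on opposite rows and differ by $8$ in
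$y$. Finally, translate the $j$th component by $(0,14j)$. Points of
different components then differ by at least $6$ in $y$.
\end{IEEEproof}

\begin{figure}[t]
\centering
\begin{tikzpicture}[scale=0.2,font=\footnotesize]
\draw (2,0)--(5,4)--(10,4)--(13,0)--(10,-4)--(5,-4)--cycle;
\foreach \x/\y in {2/0,10/4,10/-4} \fill (\x,\y) circle (0.4);
\foreach \x/\y in {5/4,13/0,5/-4}
  \draw[fill=white] (\x,\y) circle (0.4);
\node[left] at (2,0) {$s_1$};    \node[above] at (5,4) {$g_2$};
\node[above] at (10,4) {$s_3$};  \node[right] at (13,0) {$g_1$};
\node[below] at (10,-4) {$s_2$}; \node[below] at (5,-4) {$g_3$};
\node at (7.5,-9) {(a)};
\begin{scope}[shift={(20,0)}]
\foreach \x/\y/\i in {2/0/1,10/4/3,10/-4/2}
  \draw[fill=black!15] (\x,\y) circle (2.75) node {$s_{\i}$};
\foreach \x/\y/\i in {5/4/2,13/0/1,5/-4/3}
  \draw (\x,\y) circle (2.75) node {$g_{\i}$};
\node at (7.5,-9) {(b)};
\end{scope}
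\end{tikzpicture}
\caption{The layout of the digraph with all six arcs on $\{1,2,3\}$.
(a)~With small discs, the arcs are the shortest moves from a goal to
a start. (b)~With large discs, the arcs are the overlaps.}
\label{f:layout}
\end{figure}

\begin{theorem}\label{t:no}
Cost-optimal \rno{} is NP-hard, even for congruent discs.
\end{theorem}

\begin{IEEEproof}
Reduce from (H). Lay out the given digraph by Lemma~\ref{l:layout},
and let object $v$ be a disc of diameter $1/10$ with start $s_v$ and
goal $g_v$. No two poses overlap. Fix a vertex $r$ and put the rest
position above $s_r$.

Suppose the objects are moved in the order $v_1,\dots,v_n$. The
loaded travel $\sum_v\|s_v-g_v\|$ does not depend on the order. The
empty travel is
\begin{equation}\label{e:no}
\|s_r-s_{v_1}\|+\sum_{i=1}^{n-1}\|g_{v_i}-s_{v_{i+1}}\|
+\|g_{v_n}-s_r\|\ \ge\ 5n,
\end{equation}
since each of the last $n$ distances is at least $5$. Equality holds
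exactly when $v_1=r$ and $v_1v_2,\dots,v_{n-1}v_n,v_nv_1$ are all
arcs. A Hamiltonian cycle can always be listed starting at $r$. Thus
the digraph has one if and only if the order of a cost-optimal plan
is one.
\end{IEEEproof}

\subsection{Unlabeled \rno}

\begin{theorem}\label{t:uno}
Cost-optimal \uno{} is NP-hard, even for congruent discs.
\end{theorem}

\begin{IEEEproof}
Reduce from (G). Make $(x,y)\in P$ a start if $x+y$ is even, and a
goal otherwise. Every edge of the grid graph joins a start to a goal.
Assume that there are $n\ge2$ points of each kind, since otherwise
there is no Hamiltonian cycle. Use discs of diameter $1/10$, and put
the rest position above some start $r$.

Plans with $n$ actions correspond to the orderings
$p_1,\dots,p_{2n}$ of $P$ that begin with a start and alternate
between starts and goals. Such a plan travels
\begin{equation}\label{e:uno}
\|r-p_1\|+\sum_{i=1}^{2n-1}\|p_i-p_{i+1}\|+\|p_{2n}-r\|\ \ge\ 2n,
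\end{equation}
since each of the last $2n$ distances is at least $1$. Equality holds
exactly when $p_1=r$ and the ordering is a Hamiltonian cycle. Every
Hamiltonian cycle, listed from $r$, is an alternating ordering. Thus
the grid graph has one if and only if a cost-optimal plan travels
$2n$.
\end{IEEEproof}

\begin{remark}
When \eqref{e:no} or \eqref{e:uno} is strict, its two sides differ by
at least $1$. So the rest position need not be above an object:
shifting it by $1/5$ clears all discs and changes every travel length
by at most $2/5$. The same gap shows that it is NP-hard to decide
whether some $n$-action plan has travel at most a given rational
number. In Theorem~\ref{t:uno} take $2n$. In Theorem~\ref{t:no} take
$5n$ plus the $n$ loaded distances, each rounded up to a multiple of
$1/n$.
\end{remark}

\section{TORO With Overlap (\toro)}\label{sec:overlap}

Since \rno{} is a subcase, Theorem~\ref{t:no} already makes
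cost-optimal \toro{} hard. The proof in~\cite{Han} shows more: the
number of actions is itself hard to minimize, even when each pose
overlaps a bounded number of others. Enlarging the discs gives this
stronger statement.

\begin{theorem}\label{t:overlap}
Cost-optimal \toro{} is NP-hard. Indeed, minimizing the number of
actions alone is NP-hard, even for labeled congruent discs where each
start or goal pose overlaps at most two others.
\end{theorem}

\begin{IEEEproof}
Reduce from (F). Lay out $D$ by Lemma~\ref{l:layout}, and let object
$v$ be a disc of diameter $11/2$ with start $s_v$ and goal $g_v$. The
overlapping pairs of poses are exactly the pairs $g_u,s_v$ for which
$uv$ is an arc. Hence both arrangements are feasible, and each pose
overlaps at most two others. It suffices to show that the least
number of actions is $n+\tau(D)$.

Given a plan, let $F$ be the set of objects moved more than once.
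Every object moves, so there are at least $n+|F|$ actions. If $uv$ is
an arc of $D-F$, then the only move of $v$ precedes the only move of
$u$, because $v$ blocks $g_u$ until it moves. Therefore $D-F$ is
acyclic, and $|F|\ge\tau(D)$.

Conversely, let $F$ be a minimum FVS. Move the objects of $F$ to
buffers. Move the others to their goals in reverse topological order
of $D-F$, so that each goal is free when it is needed. Then move the
objects of $F$ to their goals. This takes $n+\tau(D)$ actions.
\end{IEEEproof}

\begin{remark}
In the proof of Lemma~\ref{l:layout}, every pair that does not
represent an arc differs by at least $6$ in a single coordinate.
Axis-parallel squares of side $11/2$ can therefore replace the discs.
\end{remark}

\begin{remark}\label{r:weights}
Minimizing \eqref{e:cost} is NP-hard in all three settings for any
fixed positive weights. Let $\Delta$ bound the diameter of the scene,
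including the buffers. A cost-optimal plan has at most $2n$ actions,
so it travels at most $(4n+1)\Delta$. Shrink the scene by a rational
factor until $c_m(4n+1)\Delta<c_g+c_r$. An extra action then costs
more than any travel it could save, so the minimizers of
\eqref{e:cost} are exactly the cost-optimal plans.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The two sources of hardness in labeled tabletop rearrangement can be
seen in one point set. The arcs of a thin digraph become its closest
pairs, and the size of the discs decides whether such a pair is a
cheap move or an obstruction. The first reading gives Hamiltonian
cycles and the second gives feedback vertex sets. Labels are what
reconnect the separate paths and cycles of the layout, which is why
the unlabeled proof still starts from a geometric problem.

\appendix[Hardness of (H) and (F)]

The proofs above are complete given the cited results. To show that
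the degree bound in (H) and (F) conceals little work, this appendix
derives both from unrestricted problems on Karp's list~\cite{Karp}.
The devices are familiar ones: vertex splitting, alternating cycles
as binary choices, and cycle patching in the manner of~\cite{GG}.

\subsection{Problem (F), from Feedback Vertex Set}

Given any digraph $D$, replace each vertex $v$ by a directed path
$P_v$. It has one node for each arc entering $v$, then a middle node
$m_v$, then one node for each arc leaving $v$. For every arc $uv$,
add an arc from its node on $P_u$ to its node on $P_v$. The result
$D'$ is thin.

A cycle of $D'$ traces a closed walk in $D$ and contains $m_v$ for
every $v$ on that walk. So an FVS $F$ of $D$ gives the FVS
$\{m_v:v\in F\}$ of $D'$. A cycle of $D$ lifts to a cycle of $D'$
whose nodes lie on the paths of its own vertices. So an FVS $F'$ of
$D'$ gives the FVS $\{v:P_v\text{ meets }F'\}$ of $D$. Hence
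$\tau(D')=\tau(D)$.

\subsection{Problem (H), from Satisfiability}

Take a CNF formula with no empty clause and with $w\ge1$ literal
occurrences in all. A \emph{cycle cover} is a set of arcs that enters
and leaves every vertex exactly once.

\emph{Variables.} For a variable $x$ with $k\ge1$ occurrences, create
vertices $a_i,b_i$, indexed modulo $2k$, with \emph{false} arcs
$a_ib_i$ and \emph{true} arcs $a_ib_{i+1}$. No other arc will leave
an $a$-vertex or enter a $b$-vertex. Ignoring directions, these arcs
form one cycle on which the two kinds alternate. A cycle cover thus
uses exactly the true arcs or exactly the false arcs of $x$, which
assigns a value to $x$.

\emph{Clauses.} Occurrence $j$ of $x$, for $0\le j<k$,
\emph{reserves} the arc out of $a_{2j}$ whose value makes that
literal false, together with its two ends. The reserved arcs are
vertex-disjoint, and no other arc so far joins two reserved vertices.
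For each clause, order its reserved arcs cyclically and add a
\emph{link} from the head of each to the tail of the next. This forms
one \emph{clause cycle} per clause.

\emph{Remaining vertices.} List the unreserved $a$-vertices as
$p_1,\dots,p_w$ and the unreserved $b$-vertices as $q_1,\dots,q_w$.
Add new vertices $y_1,\dots,y_w$ and the paths $q_iy_ip_i$. For
$i<w$, also add the arcs $y_iy_{i+1}$ and $q_{i+1}p_i$. The digraph
is thin, and its reserved vertices induce just the clause cycles.

A Hamiltonian cycle defines an assignment. It contains every link,
since a link is the only arc leaving its tail. If some clause were
false, the Hamiltonian cycle would contain that entire clause cycle,
which is impossible because the clause cycle misses $y_1$.

Conversely, take the true or false arcs selected by a satisfying
assignment, all links, and all paths $q_iy_ip_i$. They form a cycle
cover that contains no clause cycle. Each of its cycles therefore has
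an unreserved vertex, and so passes through some $y_i$. For
$i=1,\dots,w-1$ in turn, if $y_i$ and $y_{i+1}$ lie on different
cycles, replace $y_ip_i$ and $q_{i+1}y_{i+1}$ by $y_iy_{i+1}$ and
$q_{i+1}p_i$. No earlier step has removed either arc, and the
exchange merges the two cycles. At the end all the $y_i$ lie on one
cycle, which is then Hamiltonian.

\end{document}
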